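\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ClipGen}{\textsc{ClipGen}}
\newcommand{\OrthoGen}{\textsc{OrthoGen}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pn}{\mathbb P_n}
\newcommand{\cG}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\h}{\mathsf h}
\newcommand{\HH}{\mathsf H}
\newcommand{\Rem}{\mathrm{Rem}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\wh}{\widehat}

\title{\ClipGen: Doubly Robust Generative Learning for Time-Varying Treatments without Regularity Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

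\begin{document}
\maketitle

\begin{abstract}
Conditional distributional potential outcomes (CDPOs) describe a patient's risks under a planned sequence of treatments. Garriga et al.\ recently proved a quasi-oracle bound for learning them, with a remainder that is a sum of products of nuisance errors. Their bound needs smoothness, curvature and integrability conditions on the generative model, and it excludes even the Gaussian location family. We remove these conditions. (1)~We introduce \emph{calibrated clipping}, an adjustment that estimates the counterfactual mean of any score with an error proportional to a bound on its second-moment norm under the \emph{true} counterfactual law. (2)~We use it to build \ClipGen. For an arbitrary library of generators, its Hellinger error is at most an oracle term plus the sum of products of propensity errors and Hellinger errors of the continuation densities. No condition is placed on densities, density ratios, tails or curvature. The usual doubly robust objective cannot give this guarantee with any score: with nuisance errors $n^{-1/4}$, its squared error can be $n^{-3/4}$ where ours is $n^{-1}$. We also prove a matching minimax lower bound and show that the norms in the remainder cannot be weakened.
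\end{abstract}

\section{Introduction}

A clinician who plans several cycles of therapy often cares less about the average response than about the chance of a rare, severe one. Such questions concern the \textbf{\emph{conditional distributional potential outcome (CDPO)}}: the law of a future outcome under a treatment sequence, given the patient's history.

The central obstacle is time-varying confounding \citep{robins}. \citet{orthogen} address it with \OrthoGen, which combines estimated propensities $\wh\pi_\delta$ and estimated continuation densities $\wh\xi_\delta$ over $\tau$ decisions. Their main result (Theorem~2) is
\begin{equation}\label{eq:source}
\|\wh g-g^\star\|_{\cG}^2\lesssim \mathrm{Opt}+\Big[\sum_{\delta=0}^{\tau-1}\|\wh\pi_\delta-\pi_\delta\|_{L^4}\,\|\wh\xi_\delta-\xi_\delta\|_{4,2}\Big]^2 .
\end{equation}
Here $g^\star$ is the best generator in the model, $\mathrm{Opt}$ is the population suboptimality of the fit $\wh g$, and $\|\cdot\|_{4,2}$ is the $L^4$ norm over histories of the $L^2(\mathrm dy)$ norm.

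This result leaves three gaps. \textbf{(1)}~\emph{Regularity.} It assumes that the estimated objective is smooth and curved, and that the derivative of the score is square integrable against $\mathrm dy$. The last condition fails for the log-likelihood of $N(\vartheta,1)$, the simplest normalizing flow. So does the conclusion. \textbf{(2)}~\emph{Rare outcomes.} The Hellinger distance is sensitive to errors in small probabilities. In this distance, the \OrthoGen{} objective misses the product rate whichever score is used. We prove both failures in Proposition~\ref{prop:fail}. \textbf{(3)}~\emph{Optimality.} The term $\mathrm{Opt}$ is not bounded, and there is no lower bound.

We close these gaps in two steps.

\textcircled{\scriptsize 1} We develop \emph{calibrated clipping}. An estimated continuation density can put a little mass where the score is large and the true law has almost none. We therefore clip the score inside the augmentation terms, just enough that its second moment under the estimate is compatible with its second moment under the truth. Clipping at step $\delta$ is triggered only when $\wh\xi_\delta$ is wrong, and its bias is controlled by that error ($\rightarrow$ Theorem~\ref{thm:score}).

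\textcircled{\scriptsize 2} We build \ClipGen{} from pairwise comparisons of generators. For every library $\cG$, it satisfies
\[
\HH^2(\wh g)\lesssim\inf_{g\in\cG}\Big\{\HH^2(g)+\frac{\text{complexity of }g}{n\eps^\tau}\Big\}
+\Big[\sum_{\delta=0}^{\tau-1}\alpha_\delta\beta_\delta\Big]^2
\qquad(\rightarrow\text{ Theorem~\ref{thm:main}}).
\]
Here $\HH$ is the Hellinger distance to the CDPO, $\eps$ is a lower bound on the estimated propensities, $\alpha_\delta$ is the relative propensity error, and $\beta_\delta$ is the Hellinger error of $\wh\xi_\delta$. The learner does not need to know $\alpha_\delta$ or $\beta_\delta$.

Beyond this main result: \textbf{(1)}~we extend \eqref{eq:source}, for the same target $g^\star$, to unbounded scores with only two moments (Theorem~\ref{thm:proj}); \textbf{(2)}~we obtain an end-to-end guarantee that also covers the fitting of the continuation densities (Corollary~\ref{cor:rec}); and \textbf{(3)}~we prove minimax optimality (Theorem~\ref{thm:minimax}).

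\section{Related work}

\textbf{(1) Doubly robust learning of distributions.} \citet{kennedy} estimate projections of counterfactual densities. \citet{gdr} prove the single-decision form of \eqref{eq:source} under convexity conditions. \citet{doublegen} give a finite-sample bound for a single decision. They assume a bounded loss, a curvature condition, and a mixed-Lipschitz inequality that links the loss to the error of the outcome model. Other recent work treats kernel embeddings \citep{ccme} and Wasserstein losses \citep{tamano}. $\Rightarrow$ \emph{The closest generative guarantees assume that the score and the nuisance error are compatible. Calibrated clipping makes an inequality of this type hold by construction} (Table~\ref{tab}).

\textbf{(2) Longitudinal adjustment.} The augmented estimator we modify is classical \citep{bang}. Debiasing every step of the backward recursion is due, for means, to \citet{sdr} and \citet{rotnitzky}. Stopping the correction at an intermediate step appears in \citet{thomas}. Clipping is usually applied to the weights \citep[e.g.,][]{dorn}, and \citet{testa} clip the averaged correction term. $\Rightarrow$ \emph{We clip the score inside the outcome integral, at a level calibrated to a second moment.}

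\textbf{(3) Robust selection and lower bounds.} Estimation through pairwise Hellinger tests is developed by \citet{birge} and \citet{bbs}. Our Hellinger score and penalized selection rule come from the $\rho$-estimators of \citet{bb}. Our lower bounds use the structure-agnostic framework of \citet{bkw} and \citet{jin}, with random sign perturbations as in \citet{rtlv}. $\Rightarrow$ \emph{The missing ingredient was a pairwise test that stays doubly robust on the Hellinger scale.}

\textbf{Research gap.} We know of no earlier learner with a Hellinger product remainder for arbitrary models and arbitrary nuisance estimates.

\begin{table}[h]
\centering\small
\caption{Guarantees for doubly robust generative learners.}\label{tab}
\begin{tabular}{lll}
\toprule
Result & Decisions & Conditions on the target model, besides its size\\
\midrule
\citet{gdr} & one & model-dependent convexity\\
\citet{doublegen} & one & bounded loss, curvature, mixed Lipschitz\\
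\citet{orthogen} & many & smoothness, curvature, score derivative in $L^2(\mathrm dy)$\\
Theorem~\ref{thm:main} & many & none\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setting}

\textbf{Notation.} Let $[z]_c=\max\{-c,\min\{z,c\}\}$ and $[z]_\infty=z$. Spaces are standard Borel. Outcome densities are taken against a fixed $\sigma$-finite measure $\mathrm dy$, and we identify them with their laws. The Hellinger distance is $\h(f,f')=\|\sqrt f-\sqrt{f'}\|_{L^2}$. The letter $C$ denotes a numerical constant.

\textbf{Setup.} We fix the prediction origin and index time relative to it. The history before treatment $A_\delta$ is $H_\delta$, for $\delta=0,\dots,\tau-1$. The history $H_{\delta+1}$ contains $(H_\delta,A_\delta)$, and $H_\tau$ contains the outcome $Y$. For a fixed sequence $\bar a$, put $I_\delta=\mathbf 1\{A_\delta=a_\delta\}$ and $\pi_\delta=P(I_\delta=1\mid H_\delta)$. We have three independent folds of $n$ i.i.d.\ trajectories, with averages $\Pn^{(1)},\Pn^{(2)},\Pn^{(3)}$.

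\textbf{Estimand and identifiability.} We assume consistency, sequential exchangeability and $\pi_\delta>0$. Let $\xi_\tau$ be the point mass at $Y$, and define the continuation laws
\[
\xi_\delta(\cdot\mid H_\delta)=\E[\xi_{\delta+1}(\cdot\mid H_{\delta+1})\mid H_\delta,I_\delta=1],\qquad \delta<\tau,
\]
which are taken to have densities. Then $\xi_0$ is the CDPO \citep[Proposition~1]{orthogen}. Let $P^*$ be the law under the regime, so that $\E^*f=\E[f\prod_{\delta<\tau}I_\delta/\pi_\delta]$. Under $P^*$, the law of $Y$ given $H_\delta$ is $\xi_\delta$. The error of a conditional density $g$ is
\[
\HH^2(g)=\E\,\h^2\big(g(\cdot\mid H_0),\xi_0(\cdot\mid H_0)\big).
\]

\textbf{Nuisance estimates.} As in \eqref{eq:source}, we condition on estimates fitted on separate data. These are arbitrary conditional densities $\wh\xi_\delta$ and propensities $\wh\pi_\delta\in[\eps,1]$, where $\eps\le1/2$ without loss of generality. Set $\wh\xi_\tau=\xi_\tau$ and
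\[
\wh R_\delta=\prod_{j<\delta}\frac{I_j}{\wh\pi_j},\qquad w_\delta=\frac{\pi_\delta}{\wh\pi_\delta},\qquad W_\delta=\prod_{j<\delta}w_j .
\]
For a function $f$ of $H_\delta$, let $Q_\delta f=\E[\wh R_\delta f]=\E^*[W_\delta f]$, and let $\|f\|_{r,\delta}$ be the $L^r(Q_\delta)$ norm. Fix $q\in[2,\infty)$, define $p$ by $1/p+1/q=1/2$, and put
\[
\alpha_\delta=\|1-w_\delta\|_{p,\delta},\qquad \beta_\delta=\|\h(\wh\xi_\delta,\xi_\delta)\|_{q,\delta}.
\]
The exponents in \eqref{eq:source} are $p=q=4$.

\textbf{Adjustment window.} We correct for confounding in a window $0\le s\le k\le\tau$. The default is $(s,k)=(0,\tau)$. Write
\[
N=n\eps^k,\qquad \Rem=\sum_{\delta=s}^{k-1}\alpha_\delta\beta_\delta+\|\h(\wh\xi_k,\xi_k)\|_{2,k}.
\]
The last term is zero when $k=\tau$. The learner is given a number $\Lambda\ge1$ such that
\begin{equation}\label{eq:Lambda}
W_\delta\le\Lambda W_j\quad P^*\text{-a.s.},\qquad s\le j\le\delta\le k .
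\end{equation}
This is not a restriction, because $\Lambda=\eps^{-\tau}$ is always valid. If $\sum_\delta\|1-w_\delta\|_\infty\le1$, then $\Lambda=e$ is valid at every horizon.

\section{Calibrated clipping}\label{sec:clip}

\textbf{Overview.} Given a score $\psi(y,H_s)$, we want to estimate $\theta(\psi)=\E^*[W_s\psi(Y,H_s)]$. For $s=0$ this is its counterfactual mean. The inputs are a second-moment level $v>0$ and a confidence level $x\ge1$.

$\bullet$ \emph{Truncation.} Replace $\psi$ by $[\psi]_M$, where $M=\sqrt{vN/x}$. This is the usual truncation for heavy-tailed means \citep{bubeck}.

$\bullet$ \emph{A path of clipping levels.} For each $\delta=s,\dots,k$ and each history $H_\delta$, let
\[
\wh\sigma(c)^2=\int[\psi]_c^2\dd\wh\xi_\delta,\qquad u(c)=\wh\sigma(c)/c .
\]
Both functions are continuous, $\wh\sigma$ is nondecreasing, and $u\le1$ is nonincreasing. If $\wh\xi_\delta(\psi\ne0)>0$, then $c\mapsto c\,u(c)^{1-q/2}$ is a continuous increasing bijection of $(0,\infty)$, and we let $c_\lambda(H_\delta)$ be its inverse at $\lambda$. Otherwise let $c_\lambda=\lambda$. In both cases,
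\begin{equation}\label{eq:path}
\wh\sigma(c_\lambda)=\lambda\,u(c_\lambda)^{q/2}.
\end{equation}
Put $c_\infty=\infty$. For $q=2$ the level is simply $c_\lambda=\lambda$. At the last step, $\delta=k$, we always use $q=2$.

$\bullet$ \emph{Calibration.} Let $\wh\lambda_\delta$ be the largest $\lambda\in(0,\infty]$ with $\Pn^{(2)}[\wh R_\delta\,\wh\sigma(c_\lambda)^2]\le8v$. Define $\wh m_\delta(H_\delta)=\int[\psi]_{c_{\wh\lambda_\delta}}\dd\wh\xi_\delta$.

$\bullet$ \emph{Averaging.} Return
\begin{equation}\label{eq:Gamma}
\wh\theta(\psi;v,x)=\Pn^{(3)}\Gamma,\qquad \Gamma=\wh R_k\wh m_k+\sum_{\delta=s}^{k-1}(\wh R_\delta-\wh R_{\delta+1})\wh m_\delta .
\end{equation}

\begin{theorem}[Double robustness from a second moment]\label{thm:score}
If $\Lambda\theta(\psi^2)\le v$, then with probability at least $1-6e^{-x}$,
\[
|\wh\theta(\psi;v,x)-\theta(\psi)|\le40\sqrt v\,\Big(\sqrt{\Lambda x/N}+\Rem\Big).
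\]
If also $\Lambda Q_s\int\psi^2\dd y\le v$, then any of the Hellinger distances in $\Rem$ may be replaced by the corresponding $L^2(\mathrm dy)$ distance.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:score}.

The hypothesis does not involve $\wh\xi_\delta$. The score need not even be integrable under it.

\section{Limits of the unclipped objective}

With the default window and no truncation or clipping, \eqref{eq:Gamma} applied to a generative score $\ell_g$ is the \OrthoGen{} objective. The next result shows that a sharper analysis of that objective could not give our guarantee.

\begin{proposition}\label{prop:fail}
Let $\tau=2$, $\eps=1/2$ and $0<\alpha,\beta\le1/2$. In each part below, $\Lambda=1$ is valid, $\alpha_\delta\le\alpha$ and $\beta_\delta\le\beta$.

(a) For a binary outcome, there are nuisance estimates and two laws whose population \OrthoGen{} objectives agree for every score, while every $g$ has $\HH^2(g)\ge\alpha\beta^2/8$ under one of the two laws.

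(b) For the model $\{N(\vartheta,1):|\vartheta|\le1\}$ with the log-likelihood, there is an instance whose CDPO is $N(0,1)$ and whose population \OrthoGen{} maximizer is $N(1,1)$. In it, $\|\wh\xi_\delta-\xi_\delta\|_{4,2}\le\beta$ as well.
\end{proposition}
\noindent\emph{Proof.} See Appendix~\ref{app:fail}.

By (a), no choice of score and no post-processing of the population objective reaches the product rate $\alpha^2\beta^2$. By (b), inequality \eqref{eq:source} is false without its integrability condition.

\section{\ClipGen}

Let $\cG$ be a countable library of generators, such as a union of nets of several models or a list of separately trained networks. A \emph{comparison} consists of a pseudometric $D(g,g';H_s)\in[0,\sqrt2]$, scores $\psi_{g,g'}=-\psi_{g',g}$, and a constant $B\ge1$. Our default is the \emph{Hellinger comparison}
\begin{equation}\label{eq:hel}
D=\h\big(g(\cdot\mid H_0),g'(\cdot\mid H_0)\big),\qquad \psi_{g,g'}=8\,\frac{\sqrt g-\sqrt{g'}}{\sqrt g+\sqrt{g'}},\qquad B=8,
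\end{equation}
with $0/0=0$. Put $d^2(g,g')=Q_sD^2$ and $K=10^7B^2\Lambda^2$. Choose complexity weights $\Delta(g)\ge0$ such that
\begin{equation}\label{eq:weights}
\sum_{g\in\cG}\exp\{-\Delta(g)-Nd^2(g,\bar g)/K\}\le1\qquad\text{for every }\bar g\in\cG .
\end{equation}
Any weights with $\sum_ge^{-\Delta(g)}\le1$ qualify, for example $\Delta\equiv\log|\cG|$. The distance term avoids logarithmic losses. If a model is indexed by a box in $\mathbb R^m$ on which $d$ is equivalent to the Euclidean distance, then a grid of mesh $N^{-1/2}$ admits a constant weight of order $m$, since $\sum_{z\in\mathbb Z^m}e^{-c|z|^2}=(\sum_{z\in\mathbb Z}e^{-cz^2})^m$.

\textbf{Estimation.} For each pair, let $x_{gg'}=x+\Delta(g)+\Delta(g')$ and compute
\[
\wh d^{\,2}=2\Pn^{(1)}[\wh R_sD^2]+\frac{12x_{gg'}}N,\qquad
T(g,g')=\Big[\wh\theta\big(\psi_{g,g'};\,9\Lambda B^2\wh d^{\,2},\,x_{gg'}+N\wh d^{\,2}/K\big)\Big]_{\wh d^{\,2}} .
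\]
The clipping levels depend on $\psi$ only through $|\psi|$, so $T$ is antisymmetric. \ClipGen{} returns the first $\wh g\in\cG$ that minimizes, to within $1/N$,
\[
\Upsilon(g)=\sup_{g'\in\cG}\Big\{T(g',g)+\frac KN\big(\Delta(g)-\Delta(g')\big)\Big\}.
\]

\subsection{Theoretical properties}

\begin{theorem}[Quasi-oracle inequality without regularity conditions]\label{thm:main}
Let $\cG$ be any countable library of conditional densities, and let $x\ge1$. With probability at least $1-8e^{-x}$, \ClipGen{} with the Hellinger comparison and the default window satisfies
\[
\HH^2(\wh g)\le C\underbrace{\inf_{g\in\cG}\Big\{\HH^2(g)+\Lambda^2\,\frac{\Delta(g)+x}{n\eps^\tau}\Big\}}_{\textup{(I) oracle error}}
+C\Lambda\underbrace{\Big[\sum_{\delta=0}^{\tau-1}\alpha_\delta\beta_\delta\Big]^2}_{\textup{(II) nuisance error}} .
\]
The same holds for any window $(0,k)$, with $N$ in place of $n\eps^\tau$ and $\Rem$ in place of the sum. If $1/2\le w_0\le2$, it also holds for any window $(1,k)$, which removes the term $\alpha_0\beta_0$.
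\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:main}.

\begin{remark}[Rates]
For the Bernoulli model and nuisance errors $n^{-1/4}$, Theorem~\ref{thm:main} gives $\HH^2(\wh g)=O_P(n^{-1})$, against $n^{-3/4}$ in Proposition~\ref{prop:fail}(a). It also gives $O_P(n^{-1})$ in Proposition~\ref{prop:fail}(b), where the unclipped objective has constant bias. In the observed-data norms of \eqref{eq:source}, the bound $\wh R_\delta\le\eps^{-\delta}$ yields, for $p=q=4$,
\[
\alpha_\delta\beta_\delta\le\eps^{-1-\delta/2}\,\|\wh\pi_\delta-\pi_\delta\|_{L^4}\,\|\h(\wh\xi_\delta,\xi_\delta)\|_{L^4}.
\]
The corresponding factor in the proof of \eqref{eq:source} is $\eps^{-1-\delta}$. So when $\Lambda$ is bounded, the exponential growth rate in the horizon is halved.
\end{remark}

Under misspecification, Theorem~\ref{thm:main} pays a constant times the approximation error. One may instead want to converge to the projection $g^\star$, as in \eqref{eq:source}. Let $\ell_g$ be any generative score and $\cL(g)=\E^*\ell_g(Y,H_0)$. Let $g^\star$ maximize $\cL$ over a model that contains $\cG$, and let $D\le\sqrt2$ be a pseudometric on that model.

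\begin{theorem}[Projections with unbounded scores]\label{thm:proj}
Use the default window. Suppose that, for some $\mu,B_0>0$ and all $g\in\cG$,
\[
\cL(g^\star)-\cL(g)\ge\mu\,d^2(g,g^\star),\qquad \E^*(\ell_g-\ell_{g^\star})^2\le B_0^2\,d^2(g,g^\star).
\]
Run \ClipGen{} with $\psi_{g,g'}=(\ell_g-\ell_{g'})/\mu$ and $B=\max\{1,B_0/\mu\}$. Then, with probability at least $1-8e^{-x}$,
\[
d^2(\wh g,g^\star)\le C\inf_{g\in\cG}\Big\{\frac{\cL(g^\star)-\cL(g)}\mu+B^2\Lambda^2\frac{\Delta(g)+x}{n\eps^\tau}\Big\}+CB^2\Lambda\Big[\sum_{\delta=0}^{\tau-1}\alpha_\delta\beta_\delta\Big]^2 .
\]
If also $\E\int(\ell_g-\ell_{g^\star})^2\dd y\le B_0^2d^2(g,g^\star)$ for all $g\in\cG$, each $\beta_\delta$ may be computed with the $L^2(\mathrm dy)$ distance instead.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:main}.

Both displayed conditions concern only the true counterfactual law, and both hold in Proposition~\ref{prop:fail}(b). The optional condition is the finite-difference form of Assumption~1(iv) of \citet{orthogen}. Under it, the same learner also attains the remainder in \eqref{eq:source}. Our conditions range over the library and theirs concern one path, so the two sets are not formally nested.

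Theorem~\ref{thm:main} measures its inputs and its output in the same distance, so it can be iterated. For $j=\tau-1,\dots,0$, fit $\wh\xi_j$ by \ClipGen{} on $3n$ fresh trajectories. Use a library $\cG_j$ of densities given $H_j$ with weights $\Delta_j$, the window $(j+1,\tau)$, $q=2$, and \eqref{eq:hel} with $H_j$ in place of $H_0$. The oracle error at step $j$ is
\[
\mathsf o_j^2=\inf_{g\in\cG_j}\Big\{\E^*\h^2(g,\xi_j)+\frac{\Delta_j(g)+x}{n\eps^\tau}\Big\}.
\]

\begin{corollary}[Sequential double robustness]\label{cor:rec}
Suppose $\Lambda^{-1}\le W_\delta/W_j\le\Lambda$ for $0\le j\le\delta\le\tau$, and let $\alpha_j=\|1-w_j\|_{\infty,j}$. There is a constant $C_\Lambda$, depending only on $\Lambda$, such that with probability at least $1-8\tau e^{-x}$,
\[
\HH(\wh\xi_0)\le C_\Lambda\Big\{\mathsf o_0+\exp\Big(C_\Lambda\sum_{j=1}^{\tau-1}\alpha_j\Big)\sum_{j=1}^{\tau-1}\alpha_j\mathsf o_j\Big\}.
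\]
\end{corollary}
\noindent\emph{Proof.} See Appendix~\ref{app:main}.

No convergence rate for the continuation densities is assumed here. A poor library at a step $j\ge1$ matters only through its product with the propensity error at that same step.

\section{Evaluation against the minimax benchmark}

\textbf{Benchmark.} Fix $L\ge1$, budgets $\bar\alpha_1,\dots,\bar\alpha_{\tau-1}\ge0$ and $\bar\beta_0,\dots,\bar\beta_{\tau-1}\in[0,1]$, and put $\bar\beta_\tau=0$. An \emph{instance} specifies the sample spaces, a library with $\log|\cG|\le L$, and nuisance estimates with $\wh\pi_\delta\ge\eps$. A law is \emph{admissible} if
\[
\xi_0\in\cG,\qquad \tfrac12\le w_0\le2,\qquad |1-w_\delta|\le\bar\alpha_\delta\ \ (\delta\ge1),\qquad \E^*\h^2(\wh\xi_\delta,\xi_\delta)\le\bar\beta_\delta^2\ \ (\delta\ge0).
\]
The minimax radius $\mathfrak r$ is the infimum of all $r$ such that, in every instance, some learner using $3n$ trajectories has $P(\HH(\wh g)>r)\le1/5$ under every admissible law. Define
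\[
\rho_0=\bar\beta_0,\qquad \rho_k=\sqrt{\frac L{n\eps^k}}+\sum_{\delta=1}^{k-1}\bar\alpha_\delta\bar\beta_\delta+\bar\beta_k\quad(k\ge1),\qquad \rho=\min_{0\le k\le\tau}\rho_k,
\]
and $V=1+\sum_{\delta=1}^{\tau-2}|\bar\beta_\delta-\bar\beta_{\delta+1}|$.

\begin{theorem}[Optimality]\label{thm:minimax}
(a) For all $n,\tau,\eps,L$ and all budgets, $\rho/(300V)\le\mathfrak r\le C\rho$. The upper bound is attained by \ClipGen, or by $\wh\xi_0$ when $\rho=\rho_0$.

(b) Let $\tau=2$, and define $\alpha_\delta,\beta_\delta$ with exponents such that $1/p+1/q>1/2$. For every $A>0$, there is an instance with $|\cG|=2$ and a number $r>0$ with the following property. For every $n$ and every learner, some law with $\xi_0\in\cG$, $1/2\le w_\delta\le2$ and $\sum_\delta\alpha_\delta\beta_\delta\le r/A$ has $P(\HH(\wh g)\ge r)\ge2/5$.
\end{theorem}
\noindent\emph{Proof.} See Appendix~\ref{app:minimax}.

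\textbf{Results.} Since $V\le\tau$, part (a) determines the minimax rate at every fixed horizon. For monotone or unimodal budgets, $V\le3$ and the bounds match uniformly in the horizon. Double robustness is of interest when the nuisances converge more slowly than the target, that is, when $\bar\beta_\delta\ge\rho_\tau$ for all $\delta<\tau$. Then $\rho=\rho_\tau$, so both terms of Theorem~\ref{thm:main} for the window $(1,\tau)$ are necessary. Part (b) shows that the relation $1/p+1/q=1/2$ cannot be relaxed. In particular, the product of two $L^2$ errors, which suffices for a bounded mean, does not suffice for a distribution.

\textbf{Limitations.} These are statistical guarantees. \ClipGen{} compares all pairs, which is feasible for a list of trained generators but not for a net of a large network class. We assume exact integration, and the Hellinger comparison requires the densities of the candidates. The constants are large and we report no experiments. The best window in Theorem~\ref{thm:minimax} depends on the budgets. For strongly oscillating budgets and a growing horizon, the factor $V$ remains a gap.

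\textbf{Conclusion.} The regularity conditions behind doubly robust generative learning can be dispensed with once the augmentation is clipped at a calibrated level. The resulting learner has a Hellinger product remainder for arbitrary generators, and this remainder is minimax optimal.

\appendix

\section{Calibrated Clipping: Proof of Theorem~\ref{thm:score}}\label{app:score}

We use two standard inequalities for the mean $\bar Z$ of $n$ i.i.d.\ copies of $Z$.

\emph{Bernstein.} If $|Z-\E Z|\le b$, then $|\bar Z-\E Z|\le\sqrt{2\operatorname{Var}(Z)z/n}+2bz/(3n)$ with probability at least $1-2e^{-z}$.

\emph{Chernoff.} Let $Z\in[0,b]$. If $\E Z\le a$, then $P(\bar Z\ge2a)\le e^{-na/(3b)}$. If $\E Z=a$, then $P(\bar Z\le a/2)\le e^{-na/(8b)}$.

Since $(|z|-M)_+\le z^2/(4M)$, the initial truncation changes $\theta(\psi)$ by at most $\frac14\sqrt{vx/N}$. It also preserves the hypotheses. So assume from now on that $|\psi|\le M$. Put $m_\delta=\int\psi\dd\xi_\delta$ and $\sigma_\delta^2=\int\psi^2\dd\xi_\delta$. By \eqref{eq:Lambda},
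\begin{equation}\label{eq:sig}
Q_\delta\sigma_\delta^2=\E^*[W_\delta\psi^2]\le v,\qquad s\le\delta\le k .
\end{equation}
Let $S_\delta(\lambda)=Q_\delta\,\wh\sigma(c_\lambda)^2$. Let $p'$ be conjugate to $p$, so that $1/p'=1/2+1/q$. At step $k$, read $q=2$ and $p'=1$.

\subsection{The bias of clipping}

\begin{lemma}\label{lem:clip}
Suppose $S_\delta(\lambda)\le16v$, and either $\lambda=\infty$ or $S_\delta(\lambda)\ge4v$. Then $\wh m=\int[\psi]_{c_\lambda}\dd\wh\xi_\delta$ satisfies
\[
\|\wh m\|_{2,\delta}\le4\sqrt v,\qquad \|\wh m-m_\delta\|_{p',\delta}\le30\sqrt v\,\|\h(\wh\xi_\delta,\xi_\delta)\|_{q,\delta}.
\]
Under the additional hypothesis of Theorem~\ref{thm:score}, $\h$ may be replaced by the $L^2(\mathrm dy)$ distance.
\end{lemma}

\begin{proof}
Drop $\delta$, and write $c=c_\lambda$, $\wh\sigma=\wh\sigma(c)$, $u=u(c)$. The first claim follows from $|\wh m|\le\wh\sigma$. At each history, define
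\[
\zeta=\int|[\psi]_c|\dd(\wh\xi-\xi)_++\int|\psi|\dd(\xi-\wh\xi)_+ .
\]
We first show that
\begin{equation}\label{eq:three}
\|\wh m-m\|_{p'}\le3\|\zeta\|_{p'} .
\end{equation}
For $\lambda=\infty$ we have $|\wh m-m|\le\zeta$, so let $\lambda<\infty$. Split each of $\xi$ and $\wh\xi$ into the common part $\xi\wedge\wh\xi$ and its excess. Cauchy--Schwarz and $\wh\xi(|\psi|>c)\le u^2$ give
\begin{equation}\label{eq:point}
|\wh m-m|\le\zeta+\int_{|\psi|>c}|\psi|\dd(\xi\wedge\wh\xi)\le\zeta+\sigma u .
\end{equation}
The same splitting gives $\wh\sigma^2\le\sigma^2+c\zeta$. Hence
\[
\wh\sigma u=\wh\sigma^2/c\le2\zeta\qquad\text{on the set }G=\{\wh\sigma^2>2\sigma^2\}.
\]
By \eqref{eq:sig}, $Q[\wh\sigma^2\mathbf 1_{G^c}]\le2v\le\frac12Q\wh\sigma^2$. So $G$ carries at least half of the integral of $\wh\sigma^2$. Now \eqref{eq:path} and $p'(1+q/2)=q$ give
\[
\wh\sigma^2=\lambda^2u^q,\qquad(\wh\sigma u)^{p'}=\lambda^{p'}u^q .
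\]
These two functions are proportional. Therefore $G$ also carries at least half of the integral of $(\wh\sigma u)^{p'}$, and $\|\wh\sigma u\|_{p'}=\|\wh\sigma\|_2\|u\|_q$. Using H\"older's inequality and $\|\sigma\|_2\le\sqrt v\le\frac12\|\wh\sigma\|_2$,
\[
\|\sigma u\|_{p'}\le\tfrac12\|\wh\sigma\|_2\|u\|_q=\tfrac12\|\wh\sigma u\|_{p'}\le\|\wh\sigma u\mathbf 1_G\|_{p'}\le2\|\zeta\|_{p'} .
\]
Together with \eqref{eq:point}, this proves \eqref{eq:three}.

For $a\ge b\ge0$ we have $a-b\le2\sqrt a(\sqrt a-\sqrt b)$. Apply this to the densities in each term of $\zeta$, and then use Cauchy--Schwarz. The result is $\zeta\le2(\wh\sigma+\sigma)\h(\wh\xi,\xi)$. By H\"older's inequality, $\|\zeta\|_{p'}\le10\sqrt v\,\|\h(\wh\xi,\xi)\|_q$, which gives the second claim. For the last claim, use instead $\zeta\le\|\psi\|_{L^2(\mathrm dy)}\|\wh\xi-\xi\|_{L^2(\mathrm dy)}$ and $Q_\delta\int\psi^2\dd y\le\Lambda Q_s\int\psi^2\dd y\le v$. At $\delta=\tau$ we simply have $\zeta=0$.
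\end{proof}

\subsection{Calibration}

Fix $\delta$, and let $\wh S$ be the empirical version of $S=S_\delta$ on the second fold. Both functions are continuous and nondecreasing on $(0,\infty]$, with limit $0$ at $0$. So $\wh\lambda_\delta$ exists and $\wh S(\wh\lambda_\delta)\le8v$, with equality if $\wh\lambda_\delta<\infty$. The summands of $\wh S$ lie in $[0,b]$ with $b=\eps^{-\delta}M^2$, and $nv/b=x\eps^{\delta-k}\ge2^{k-\delta}x$.

Choose $\lambda_1$ with $S(\lambda_1)=4v$, or $\lambda_1=\infty$ if $S(\infty)<4v$. By Chernoff's inequality, $\wh S(\lambda_1)<8v$ except with probability $\exp(-2^{k-\delta}x)$. On this event, $\wh\lambda_\delta<\infty$ forces $\lambda_1<\wh\lambda_\delta$, and hence $S(\wh\lambda_\delta)\ge4v$.

If $S(\infty)\le16v$, then $S(\wh\lambda_\delta)\le16v$. Otherwise choose $\lambda_2$ with $S(\lambda_2)=16v$. Then $\wh S(\lambda_2)>8v$ except with probability $\exp(-2^{k-\delta}x)$. On this event $\wh\lambda_\delta<\lambda_2$, and again $S(\wh\lambda_\delta)\le16v$.

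Thus Lemma~\ref{lem:clip} applies to every $\wh\lambda_\delta$, except with probability $2\sum_{j\ge0}e^{-2^jx}\le4e^{-x}$. We condition on a second fold in this event.

\subsection{Bias and variance of the average}

Let $\Gamma^\circ$ be \eqref{eq:Gamma} with $m_\delta$ in place of $\wh m_\delta$. Summation by parts gives
\[
\Gamma^\circ=\wh R_sm_s+\sum_{\delta=s}^{k-1}\wh R_{\delta+1}(m_{\delta+1}-m_\delta).
\]
Each summand has mean zero because $\E[m_{\delta+1}\mid H_\delta,I_\delta=1]=m_\delta$. Hence $\E\Gamma^\circ=\theta(\psi)$. Since $\E[\wh R_\delta-\wh R_{\delta+1}\mid H_\delta]=\wh R_\delta(1-w_\delta)$, we obtain the usual remainder
\begin{equation}\label{eq:rem}
\E\Gamma-\theta(\psi)=Q_k[\wh m_k-m_k]+\sum_{\delta=s}^{k-1}Q_\delta[(1-w_\delta)(\wh m_\delta-m_\delta)] .
\end{equation}
By H\"older's inequality and Lemma~\ref{lem:clip}, its absolute value is at most $30\sqrt v\,\Rem$.

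For $s\le\delta<k$ we have $\E[(1-I_\delta/\wh\pi_\delta)^2\mid H_\delta]\le1+w_\delta/\eps\le2\Lambda/\eps$, $Q_\delta$-almost everywhere. Also $\wh R_\delta\le\eps^{-\delta}$ and $Q_\delta\wh m_\delta^2\le16v$. Minkowski's inequality and $\eps\le1/2$ give
\[
(\E\Gamma^2)^{1/2}\le4\sqrt{v\eps^{-k}}+\sum_{\delta<k}\sqrt{32\Lambda v\eps^{-\delta-1}}\le24\sqrt{\Lambda v\eps^{-k}} .
\]
Similarly, $|\Gamma|\le M(\eps^{-k}+\sum_{\delta<k}\eps^{-\delta-1})\le3M\eps^{-k}$. By Bernstein's inequality,
\[
|\Pn^{(3)}\Gamma-\E\Gamma|\le(34\sqrt\Lambda+4)\sqrt{vx/N}
\]
except with probability $2e^{-x}$. Adding the two bias terms completes the proof. \qed

\section{The Unclipped Objective: Proof of Proposition~\ref{prop:fail}}\label{app:fail}

Take no covariates and $\pi_0=\wh\pi_0=\wh\pi_1=1/2$. Let $w_1\le1$ be constant, let $Y\sim\xi$ be independent of the treatments, and let $\wh\xi_0=\wh\xi_1=\wh\xi$. Identity \eqref{eq:rem} also holds without clipping. It shows that the population objective is
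\[
g\mapsto\int\ell_g\dd\{w_1\xi+(1-w_1)\wh\xi\}.
\]
Put $\eta=\beta^2/2$, and recall that $\h^2$ is at most the $L^1$ distance.

(a) Let $\wh\xi=\mathrm{Ber}(\eta)$. The first law has $\xi=\mathrm{Ber}(0)$ and $w_1=1-\alpha$. The second has $\xi=\mathrm{Ber}(\alpha\eta)$ and $w_1=1$. Both satisfy $\h^2(\wh\xi,\xi)\le2\eta=\beta^2$, and both give the mixture $\mathrm{Ber}(\alpha\eta)$. Their CDPOs are at Hellinger distance at least $\sqrt{\alpha\eta}$. The triangle inequality gives the claim.

The empirical objective behaves in the same way. Under the first law, with $\alpha=\beta=n^{-1/4}$, it is the expected score under a Bernoulli law with parameter $\eta(1-\Pn\wh R_2)=\eta\{\alpha+O_P(n^{-1/2})\}$. So the log-likelihood maximizer has $\HH^2$ of order $n^{-3/4}$.

(b) Let $\xi=N(0,1)$, $w_1=1-\alpha$ and $\wh\xi=(1-\eta)N(0,1)+\eta N(1/(\alpha\eta),1)$. Then $\h(\wh\xi,\xi)\le\beta$ and $\|\wh\xi-\xi\|_{L^2(\mathrm dy)}\le\eta\le\beta$. The mixture in the objective has mean $1$, so the maximizer is $\vartheta=1$. \qed

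\section{Theoretical Properties of \ClipGen}\label{app:main}

\subsection{A selection lemma}

\begin{lemma}\label{lem:select}
Let $D$ be a pseudometric on $\cG\cup\{g^\star\}$, and put $d_\star(g)=d(g,g^\star)$. Suppose that, for some function $\cE$ and all $g,g'\in\cG$,
\begin{equation}\label{eq:cond}
\theta(\psi_{g,g'})\le\cE(g')-d_\star^2(g),\qquad\theta(\psi_{g,g'}^2)^{1/2}\le B\{d_\star(g)+d_\star(g')\}.
\end{equation}
Then, with probability at least $1-8e^{-x}$,
\[
d_\star^2(\wh g)\le\inf_{g\in\cG}\Big\{20\cE(g)+8K\frac{\Delta(g)+x}N\Big\}+\frac{4K}\Lambda\Rem^2 .
\]
If $(Q_s\int\psi_{g,g'}^2\dd y)^{1/2}$ obeys the second bound in \eqref{eq:cond} too, then $L^2(\mathrm dy)$ distances may be used in $\Rem$.
\end{lemma}

\begin{proof}
Taking $g=g'$ in \eqref{eq:cond} shows that $\cE\ge d_\star^2$. Fix $\bar g$ within $1/N$ of the infimum. For a given $g$, write
\[
d=d(g,\bar g),\qquad z=x_{g\bar g}+Nd^2/K,\qquad \omega=x_{g\bar g}/N+\Rem^2/\Lambda .
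\]
We claim that, except with probability $8e^{-z}$,
\begin{equation}\label{eq:T}
T(g,\bar g)\le5\cE(\bar g)-\tfrac12d_\star^2(g)+K\omega .
\end{equation}

The variable $\wh R_sD^2$ lies in $[0,2\eps^{-k}]$ and has mean $d^2$. By Bernstein's inequality, except with probability $2e^{-z}$, its empirical mean deviates by at most
\[
2d\sqrt{z/N}+4z/(3N)\le d^2/4+6z/N\le d^2/2+6x_{g\bar g}/N .
\]
On this event,
\begin{equation}\label{eq:dhat}
d^2\le\wh d^{\,2}\le3d^2+24x_{g\bar g}/N .
\end{equation}

\emph{Near pairs.} If $d<d_\star(\bar g)$, then $d_\star(g)\le2d_\star(\bar g)$ and $T(g,\bar g)\le\wh d^{\,2}\le3d_\star^2(\bar g)+24\omega$. This implies \eqref{eq:T}.

\emph{Far pairs.} If $d\ge d_\star(\bar g)$, then $d_\star(g)+d_\star(\bar g)\le3d$, so $\Lambda\theta(\psi_{g,\bar g}^2)\le9\Lambda B^2\wh d^{\,2}$. Theorem~\ref{thm:score} therefore applies conditionally on the first fold. Its $L^2(\mathrm dy)$ version applies under the additional hypothesis. Note that $120B\Lambda\le\sqrt K/24$. Except with probability $6e^{-z}$,
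\[
|\wh\theta-\theta(\psi_{g,\bar g})|
\le\frac{\sqrt K}{24}\,\wh d\,\Big(\frac{\wh d}{\sqrt K}+\sqrt{2\omega}\Big)
\le\frac{\wh d^{\,2}}{12}+\frac{K\omega}{48}
\le\frac{d_\star^2(g)+d_\star^2(\bar g)}2+K\omega .
\]
The last step uses \eqref{eq:dhat} and $d^2\le2d_\star^2(g)+2d_\star^2(\bar g)$. By \eqref{eq:cond}, $\wh\theta$ is at most the right side of \eqref{eq:T}. So is $-\wh d^{\,2}$, because $-\wh d^{\,2}\le-d^2\le d_\star^2(\bar g)-\frac12d_\star^2(g)$. Since $T(g,\bar g)\le\max\{\wh\theta,-\wh d^{\,2}\}$, the claim follows.

By \eqref{eq:weights} and a union bound, \eqref{eq:T} holds for all $g$ with probability at least $1-8e^{-x}$. Put $Z=5\cE(\bar g)+K\{(2\Delta(\bar g)+x)/N+\Rem^2/\Lambda\}$. Then \eqref{eq:T} reads
\[
T(g,\bar g)+\frac KN\big(\Delta(\bar g)-\Delta(g)\big)\le Z-\tfrac12d_\star^2(g).
\]
Taking the supremum over $g$ gives $\Upsilon(\bar g)\le Z$. Antisymmetry gives $\Upsilon(g)\ge\frac12d_\star^2(g)-Z$ for every $g$. Hence $d_\star^2(\wh g)\le4Z+2/N$. The stated bound follows because $4Kx+3\le8Kx$.
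\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We verify \eqref{eq:cond} with $g^\star=\xi_0$ and $\cE=10d_\star^2$. Inequalities of this form are due to \citet{bb}, and we include a short proof.

Fix $H_0$. Let $f=\sqrt g$, $f'=\sqrt{g'}$, $z=\sqrt{\xi_0}$, $\bar f=(f+f')/2$ and $\phi=\psi_{g,g'}/8$. In $L^2(\mathrm dy)$, put $a=\|z-f\|$ and $a'=\|z-f'\|$. We have
\[
|\phi|\le1,\qquad \phi\bar f=\frac{f-f'}2,\qquad \int\phi\bar f^2=0,\qquad \|z-\bar f\|\le\frac{a+a'}2 .
\]
Expanding $z^2$ around $\bar f$ gives
\[
\int\phi z^2=\langle f-f',z-\bar f\rangle+\int\phi(z-\bar f)^2\le\frac{a'^2-a^2}2+\frac{(a+a')^2}4\le\frac{10a'^2-a^2}8 .
\]
Moreover, $\|\phi z\|\le\|\phi\bar f\|+\|z-\bar f\|\le a+a'$.

For $s\in\{0,1\}$, the weight $W_s$ is a function of $H_0$. Multiplying by it and integrating gives \eqref{eq:cond}, where the second bound uses Minkowski's inequality. For $s=0$ we have $d_\star=\HH$. For $s=1$ we have $d_\star^2(g)=\E[w_0\h^2(g,\xi_0)]$, which lies between $\HH^2(g)/2$ and $2\HH^2(g)$. Lemma~\ref{lem:select} gives the theorem. \qed

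\subsection{Proof of Theorem~\ref{thm:proj}}

Put $\cE(g)=\{\cL(g^\star)-\cL(g)\}/\mu\ge d_\star^2(g)$. Then $\theta(\psi_{g,g'})=\cE(g')-\cE(g)$, which gives the first part of \eqref{eq:cond}. The second part and its $L^2(\mathrm dy)$ version follow from the triangle inequality through $\ell_{g^\star}$. Now apply Lemma~\ref{lem:select}. \qed

\subsection{Proof of Corollary~\ref{cor:rec}}

Let $b_j^2=\E^*\h^2(\wh\xi_j,\xi_j)$ and $U_j=\sum_{j<\delta<\tau}\alpha_\delta b_\delta$. The weight $W_{j+1}$ is a function of $H_j$, so the proof of Theorem~\ref{thm:main} verifies \eqref{eq:cond} at step $j$ with $g^\star=\xi_j$. All $W_\delta$ lie in $[\Lambda^{-1},\Lambda]$. Apply Lemma~\ref{lem:select} conditionally on the fits already made, and take a union bound over $j$. This gives $b_j\le C'(\mathsf o_j+U_j)$ for all $j$, where $C'$ depends only on $\Lambda$. Thus $U_{\tau-1}=0$ and
\[
U_{j-1}\le(1+C'\alpha_j)U_j+C'\alpha_j\mathsf o_j .
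\]
Iterating gives $U_0\le C'\exp(C'\sum_{j\ge1}\alpha_j)\sum_{j\ge1}\alpha_j\mathsf o_j$. Insert this into the bound for $b_0=\HH(\wh\xi_0)$. \qed

\section{Minimax Optimality: Proof of Theorem~\ref{thm:minimax}}\label{app:minimax}

\subsection{Upper bound}

Let $k$ be the first index with $\bar\beta_k\le\rho$. If $k=0$, return $\wh\xi_0$. Otherwise $\rho=\rho_{k^*}>0$ for some $k^*\ge k$, so
\[
\sqrt{L/(n\eps^k)}+\sum_{\delta=1}^{k-1}\bar\alpha_\delta\bar\beta_\delta\le\rho .
\]
Since $\bar\beta_\delta>\rho$ for $\delta<k$, this forces $\sum_{\delta=1}^{k-1}\bar\alpha_\delta\le1$. Hence $\Lambda=e$ is valid for the window $(1,k)$, and $W_\delta\le2e$ for $\delta\le k$. With $q=2$, we get $\Rem\le2\sqrt{2e}\,\rho$. Theorem~\ref{thm:main} with $\Delta\equiv L$ and $x=4$ gives $\mathfrak r\le C\rho$, because $8e^{-4}<1/5$.

\subsection{Lower bound}

Assume $\rho>0$, and note that $\rho\le\bar\beta_0\le1$. Now let $k$ be the first index with $\bar\beta_k\le\rho/3$. Then $k\ge1$ and $\bar\beta_\delta>\rho/3$ for $\delta<k$. Since $\rho_k\ge\rho$, at least one of the following holds:
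\[
\text{(A)}\quad\frac L{n\eps^k}\ge\frac{\rho^2}9,\qquad\qquad\text{(B)}\quad\sum_{\delta=1}^{k-1}\bar\alpha_\delta\bar\beta_\delta\ge\frac\rho3 .
\]
In both constructions, treatments are binary, $Y\in\{-1,1\}$ and $\wh\pi_\delta=\eps$. The outcome may be recorded in the history before time $\tau$. We let $\wh\xi_\delta$ be the point mass at $Y$ if $H_\delta$ records it, and uniform otherwise. Every variable is generated from the observed past and fresh noise, so the causal assumptions hold. Let $G_\vartheta$ be the law on $\{-1,1\}$ with mean $\vartheta$. Comparison with the $\chi^2$ divergence and with total variation gives
\[
\h(G_\vartheta,G_0)\le|\vartheta|,\qquad \h(G_\vartheta,G_{\vartheta'})\ge|\vartheta-\vartheta'|/2 .
\]

\textbf{Case (A).} We use Assouad's method. Let $J=\lfloor L\rfloor\ge L/2$ and $\vartheta=\rho/50$, and let $H_0$ be uniform on $\{1,\dots,J\}$. The library consists of $g_\omega(\cdot\mid i)=G_{\vartheta\omega_i}$ for $\omega\in\{-1,1\}^J$. All propensities equal $\eps$. The outcome is first recorded in $H_k$. It is drawn from $g_\omega$ if $I_0=\dots=I_{k-1}=1$, and from $G_0$ otherwise. These laws are admissible: the continuation error is at most $\vartheta$ before step $k$, and zero from step $k$ on.

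If two sign vectors differ in one coordinate, the Kullback--Leibler divergence between the laws of the samples is
\[
\frac{3n\eps^k}J\,\vartheta\log\frac{1+\vartheta}{1-\vartheta}\le\frac{18n\eps^k\vartheta^2}L\le\frac{162}{2500}.
\]
By Pinsker's inequality, their total variation distance is at most $0.18$. Given a learner, estimate $\omega_i$ by the sign of the mean of $\wh g(\cdot\mid i)$. Let $F$ be the fraction of wrong signs. For uniform $\omega$ we have $\E F\ge0.41$, so $P(F\ge1/5)>1/4$. Since $\HH^2(\wh g)\ge\vartheta^2F/4$, we get $\mathfrak r\ge\vartheta/\sqrt{20}\ge\rho/300$.

\textbf{Case (B).} Choose $\alpha'_j\in[0,\bar\alpha_j]$ with $\sum_{j=1}^{k-1}\alpha'_j\bar\beta_j=\rho/3$. Then $\sum_j\alpha'_j\le1$. Put $b_k=z_0=0$, and for $1\le j<k$ define
\[
b_j=\frac{\bar\beta_j}{4V},\quad z_j=\frac14\sum_{i=1}^j\alpha'_i,\quad f_j=2|b_j-b_{j+1}|,\quad\gamma_j=\tfrac12\operatorname{sign}(b_j-b_{j+1}),\quad S_j=1-\sum_{1\le i<j}f_i .
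\]
Then $z_j\le1/4$, and the definition of $V$ gives $\sum_jf_j\le1/2$.

\emph{Construction.} For $\nu\in\{-1,0,1\}$, define a law $P_\nu$ with trivial $H_0$ as follows. Call a patient \emph{open} at step $j$ if $I_0=\dots=I_{j-1}=1$ and $Y$ has not yet been recorded. For a patient who is open at step $j$, with $1\le j<k$:
\begin{itemize}
\item the propensity is $\pi_j=\eps(1+\nu z_j)/(1+\nu z_{j-1})$;
\item if $I_j=1$, then with probability $f_j/S_j$ the outcome is recorded in $H_{j+1}$, and it is drawn with mean $\nu\gamma_j/(1+\nu z_j)$.
\end{itemize}
All other propensities equal $\eps$. An outcome that is never recorded in this way is a fair sign drawn at the end. These are valid probabilities, and $|1-w_j|\le\alpha'_j/3$.

\emph{Averaging.} The likelihood ratio $\mathrm dP_\nu/\mathrm dP_0$ telescopes. It equals
\[
\begin{cases}
1&\text{if }I_0=0,\\
\{1+\nu z_{j-1}-\eps(1+\nu z_j)\}/(1-\eps)&\text{if the patient is open at step }1\le j<k\text{ and }I_j=0,\\
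1+\nu(z_j+Y\gamma_j)&\text{if }Y\text{ is recorded after decision }1\le j<k,\\
1+\nu z_{k-1}&\text{otherwise.}
\end{cases}
\]
Each expression is affine in $\nu$. Therefore
\begin{equation}\label{eq:mix}
\tfrac12(P_1+P_{-1})=P_0 .
\end{equation}

\emph{Continuation laws.} Under $P_0$, the nuisance estimates are exact. For $\nu=\pm1$, the law $\xi_\delta$ with $\delta\ge1$ can differ from $\wh\xi_\delta$ only for open patients with $\delta<k$. Let $\mu_\delta^\nu$ be its mean there, and let $\kappa_j=1/(1+\nu z_j)\in[4/5,4/3]$. We have $f_j\gamma_j=b_j-b_{j+1}$ and $\kappa_j-\kappa_{j-1}=-\nu\alpha'_j\kappa_j\kappa_{j-1}/4$. Summation by parts gives
\begin{equation}\label{eq:mu}
S_\delta\mu_\delta^\nu=\nu\sum_{j=\delta}^{k-1}(b_j-b_{j+1})\kappa_j=\nu b_\delta\kappa_{\delta-1}-\frac14\sum_{j=\delta}^{k-1}\alpha'_jb_j\kappa_j\kappa_{j-1}.
\end{equation}
Since $S_\delta\ge1/2$, $\sum_j\alpha'_jb_j=\rho/(12V)$ and $\rho<3\bar\beta_\delta$, we get
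\[
|\mu_\delta^\nu|\le2(\bar\beta_\delta/3+\rho/27)\le\bar\beta_\delta .
\]
Put $\vartheta=(\mu_1^1+\mu_1^{-1})/2$. Because $S_1=\kappa_0=1$, the first term on the right of \eqref{eq:mu} cancels in this average. Hence
\[
\rho/(75V)\le|\vartheta|\le\rho/27\le\bar\beta_0 .
\]

\emph{Hiding the sign.} Add to $H_1$ an independent covariate $X$, uniform on $[0,1]$. Split $[0,1]$ into $2J$ equal cells, and let $\varphi$ be $1$ on $J$ of them and $-1$ on the others. Let $P^\varphi$ be the law that uses $\nu=\varphi(X)$, and let $P^0$ use $\nu=0$. Their CDPOs are $G_\vartheta$ and $G_0$. By the bounds above, all these laws are admissible for $\cG=\{G_0,G_\vartheta\}$.

Draw $\varphi$ uniformly, and let $J\to\infty$ with $n$ fixed. The $3n$ covariates fall in distinct cells with probability tending to one. Given such covariates, their signs are a sample without replacement from $J$ plus signs and $J$ minus signs. This sample converges in total variation to independent fair signs. By \eqref{eq:mix}, for large $J$ the mixture of the laws $(P^\varphi)^{\otimes3n}$ is within $1/10$ of $(P^0)^{\otimes3n}$ in total variation.

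Every test between these two hypotheses therefore errs with probability at least $0.45$ under one of them. Applying this to the test that picks the CDPO nearer to $\wh g$, we find an admissible law under which
\[
\HH(\wh g)\ge\tfrac12\h(G_0,G_\vartheta)\ge|\vartheta|/4\ge\rho/(300V)
\]
with probability at least $0.45$. This proves part (a).

\subsection{Necessity of the exponents}

Use the construction of Case (B) with $\tau=k=2$, $\alpha'_1=1$ and $b_1=1/4$. Then \eqref{eq:mu} gives $|\vartheta|\ge1/25$. Apply the construction only within a subgroup of probability $\eta$, whose membership is drawn independently and recorded in $H_1$. Outside the subgroup, let $Y=0$, let the propensities equal $\eps$, and let $\wh\xi_1$ be exact.

The two CDPOs put mass $1-\eta$ at $0$, and they equal $\eta G_0$ and $\eta G_\vartheta$ on $\{-1,1\}$. Their Hellinger distance is $\sqrt\eta\,\h(G_0,G_\vartheta)\ge\sqrt\eta/50$. The testing argument is unchanged. So for every $n$, every learner has error at least $r=\sqrt\eta/100$ with probability at least $0.45$ under one of these laws.

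On the other hand, $\alpha_0=0$, and both errors at step $1$ vanish outside the subgroup. Thus $\sum_\delta\alpha_\delta\beta_\delta\le\sqrt2\,\eta^{1/p+1/q}$. Since $1/p+1/q>1/2$, this is at most $r/A$ for small $\eta$. This proves part (b). \qed

\end{document}
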